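\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\R{{\mathbb R}} \def\E{{\mathbb E}}
\def\A{{\mathbf A}} \def\B{{\mathbf B}} \def\C{{\mathbf C}} \def\D{{\mathbf D}}
\def\F{{\mathbf F}} \def\G{{\mathbf G}} \def\bH{{\mathbf H}} \def\I{{\mathbf I}}
\def\bL{{\mathbf L}} \def\M{{\mathbf M}} \def\N{{\mathbf N}} \def\Q{{\mathbf Q}}
\def\bS{{\mathbf S}} \def\U{{\mathbf U}} \def\V{{\mathbf V}} \def\W{{\mathbf W}}
\def\X{{\mathbf X}} \def\Y{{\mathbf Y}} \def\Z{{\mathbf Z}}
\def\bv{{\mathbf v}} \def\w{{\mathbf w}} \def\x{{\mathbf x}} \def\y{{\mathbf y}}
\def\one{{\mathbf 1}} \def\zero{{\mathbf 0}}
\def\al{{\boldsymbol\alpha}} \def\be{{\boldsymbol\beta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
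\newtheorem{remark}{Remark}

\begin{document}

\title[Nonnegative factorization and compression in the spectral norm]
{Nonnegative factorization and nonnegative compression from sketches, with spectral norm guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized algorithm that, for any $m\times n$ matrix $\X$ and any $r$, finds nonnegative factors with $O(r/\eps^2)$ columns whose spectral norm error is within $\eps\|\X\|$ of the best error possible with $r$ columns. For fixed $\eps$, it runs in time polynomial in $m$, $n$ \emph{and} $r$, with no separability or other assumption on the data. It can also work from a single two-sided Gaussian sketch of width $O(s)$, $s\ge 2r$, with an additional error $O(\|\X-\X_r\|_F/\sqrt s)$.

We then find the cost of keeping compressed data nonnegative. A matrix of stable rank $R$ has an approximation of rank $R/\eps^2$ with spectral error $\eps\|\X\|$. For nonnegative $\X$, small $\eps$ and $R\ge\eps^{-2}$, the worst-case rank becomes $R^{\eps^{-1/2+o(1)}}$ if the approximation must be entrywise nonnegative. It becomes $R^{\Theta(\eps^{-2})}$ if the approximation must be $\A^T\A\X$ for a contraction $\A$ with $\A^T\A$ entrywise nonnegative. Repairing the signs by a shift of relative size $\sigma$ only replaces $R$ by $R/(1+\sigma)$ in these lower bounds.
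\end{abstract}
\maketitle

\section{Introduction}

Nonnegative matrix factorization (NMF) describes a data matrix $\X\in\R_+^{m\times n}$ as a sum of a few nonnegative parts. One looks for $\U\in\R_+^{m\times r}$ and $\V\in\R_+^{n\times r}$ with $\X\approx\U\V^T$. Since the factors are much smaller than the data, one would like to compute them from a small \emph{sketch}, such as the pair $(\A_1\X,\X\A_2)$ for thin random matrices $\A_1,\A_2$.

Chaudhry and Rebrova \cite{CR} put this approach on a theoretical footing. They constructed sketched objectives whose minimizers fit the original data, and multiplicative updates that do not increase these objectives. Their work leads to two questions.

\emph{Can we guarantee the quality of the factors that an efficient algorithm actually returns?} The guarantees in \cite{CR} concern global minimizers of nonconvex problems, and passing to computed factors is posed there as a challenge. The difficulty is present even without compression. The published worst-case algorithms for general NMF that we know of take time at least exponential in $r$, and the polynomial-time ones need a structural assumption such as separability.

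\emph{Does compression have to destroy nonnegativity?} The updates in \cite{CR} need a nonnegative Gram matrix and a nonnegative data term, whereas $\A^T\A$ and $\A^T\A\X$ usually have negative entries. The remedy there is to add a multiple of $\one\one^T$ to $\A^T\A$. This shift enters both the numerator and the denominator of an update, so one would like it to be small or absent.

We answer both questions with the error measured in the spectral norm, a loss also mentioned in \cite{CR}. Our benchmark for factorization is
\begin{equation}\label{eq:opt}
\opt_r(\X):=\min\big\{\|\X-\U\V^T\| \;:\; \U\in\R_+^{m\times r},\ \V\in\R_+^{n\times r}\big\}.
\end{equation}
This loss remains informative when diffuse noise carries most of the Frobenius norm of the data. It is also a natural measure for compression, since it controls the change in the gradients of the least squares NMF objective at every point (Remark~\ref{rem:mu}).

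\subsection{Contributions and outline}

\emph{In Section~\ref{sec:tools}}, we prepare two tools. The first turns a two-sided sketch into a signed low-rank matrix. The second reduces constrained approximation of this matrix to linear optimization with an additive error.

\medskip
\emph{In Section~\ref{sec:learn}}, we answer the first question. For an arbitrary matrix $\X$, Theorem~\ref{thm:learn} and Corollary~\ref{cor:sketch} produce, with probability at least $0.9$, nonnegative factors with $O(r/\eps^2)$ columns such that
\[
\text{(I)}\qquad \|\X-\U\V^T\|\le \opt_r(\X)+\eps\|\X\|+\frac{C}{\sqrt s}\|\X-\X_r\|_F .
\]
Here $\X_r$ is the truncated SVD. The algorithm sees only one oblivious sketch of width $O(s)$, $s\ge 2r$, and it takes time $(m+n)s^{O(1)}(r/\eps)^{O(1/\eps^2)}$. With access to all of $\X$, the last term in (I) disappears. Thus, at the price of an additive error and a constant factor in the number of components, spectral norm NMF is solvable in time polynomial in $r$ on every input. For well-conditioned signals this also gives recovery in the Frobenius norm (Corollary~\ref{cor:frob}).

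\medskip
\emph{In Section~\ref{sec:nonneg}}, we answer the second question. Let $\X\ge0$, $\|\X\|\le 1$ and $\|\X\|_F^2\le R$. For small $\eps$ and $R\ge\eps^{-2}$, the worst-case rank $k$ needed for spectral error $\eps$ satisfies
\begin{align*}
\text{(II)}\quad & R^{c/(\sqrt\eps\log(1/\eps))}\le k\le R^{C/\sqrt\eps}
&&\text{for approximations $\Z\ge0$ (Theorem~\ref{thm:surrogate})},\\
\text{(III)}\quad & R^{c/\eps^2}\le k\le R^{C/\eps^2}
&&\text{for $\A^T\A\X$ with $\|\A\|\le1$, $\A^T\A\ge0$ (Theorem~\ref{thm:range})}.
\end{align*}
So the shift can always be avoided, at a size that is independent of $m,n$ and polynomial in $R$. But the degree of this polynomial must grow with the accuracy, in contrast with the signed bound $R/\eps^2$. The theorems also cover shifts. In the worst case, for large $R$, a sketch with $R^{O(1)}$ rows (with the exponent independent of $\eps$) needs a shift of nuclear norm $R^{1-O(\eps^2)}$.

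The algorithms behind (I) and (II) share one idea. A matrix of unit nuclear norm is a kernel bounded by $1$, with its rows and columns scaled by nonnegative unit vectors $\al,\be$. Changing this kernel by $\eta$ in every entry changes the pairing with a \emph{nonnegative} matrix $\Y$ by at most $\eta\,\al^T\Y\be\le\eta\|\Y\|$, whatever the rank of $\Y$. Hence it is enough to work at a precision that does not depend on the rank.

\section{Related work on provable and scalable NMF}\label{sec:lit}

Compressed NMF solvers were proposed in \cite{WL,TS}, and \cite{CR} connected the compressed and uncompressed optima. Exact NMF is NP-hard \cite{Vav}, and least squares NMF is strongly NP-hard already for $r=2$ \cite{Van}. Exact factorizations can be found in time $(mn)^{O(r^2)}$ \cite{Moi}. Arora, Ge, Kannan and Moitra \cite{AGKM} gave a polynomial-time algorithm for separable data. For general data admitting relative Frobenius error $\eps$, they achieve error $O(\eps^{1/2}r^{1/4})$ with exactly $r$ components in time $2^{\mathrm{poly}(r\log(1/\eps))}\mathrm{poly}(m,n)$. Polynomial-time approximation is also known for the smaller class of orthogonal factorizations \cite{CH}. \emph{We compete with all nonnegative factorizations of size $r$ in time polynomial in $r$, using the spectral norm and $O(r/\eps^2)$ components.}

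Greedy and Frank--Wolfe methods for such factorizations appear in \cite{Bach,LTRJ}. They require a nonnegative rank-one subproblem, which is NP-hard to solve exactly \cite{GG}. We approximate it by Maurey's sampling argument \cite{Pis}, whose use for bilinear optimization is due to Barman \cite{Bar}; see \cite{ALSV} for related net methods. The new ingredient is a bound on the \emph{total} sampling error of all $r$ components that does not grow with $r$. The number of components is then reduced by spectral sparsification \cite{BSS,CNW}.

Entrywise nonnegative low-rank approximation has been studied through alternating projections \cite{SN,MB,Bud}. We are not aware of earlier bounds on the rank that it requires in terms of the stable rank. Our upper bound in (II) uses the growth of Chebyshev polynomials just outside $[-1,1]$, in the spirit of \cite{NS,Barv}, and the random features of \cite{KK}. The lower bounds use nuclear norm symmetrization as in Razborov \cite{Raz}. The example for (II) is a tensor power of the orthogonality matrix, which is familiar from the gap Hamming problem \cite{She}. The upper bound in (III) can be viewed as a spectral norm relative of the weak regularity lemma \cite{FK}.

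\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The relation $\ge$ and the product $\circ$ are entrywise, and $\preceq$ is the semidefinite order. We use two standard facts: $|\langle\bL,\M\rangle|\le\|\bL\|_*\|\M\|$, and the nuclear norms of the diagonal blocks of $\M$ sum to at most $\|\M\|_*$. We set $\X_0=\zero$. The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count exact real arithmetic operations, with the SVD at its usual cost. Low-rank matrices are always stored as products of thin factors.

\section{Compressed problems in the spectral norm}\label{sec:tools}

\subsection{Two-sided compression}
We use the standard reconstruction from \cite{CW,TYUC}. Its error bound follows from \cite{HMT}.

\begin{lemma}\label{lem:sketch}
Let $s\ge2$ and $0\le r\le s/2$. Let $\A_1\in\R^{4s\times m}$ and $\A_2\in\R^{n\times2s}$ be independent standard Gaussian matrices, let $\Q$ be an orthonormal basis of the range of $\X\A_2$, and put $\B=\Q(\A_1\Q)^\dagger\A_1\X$. Then $\B$ has rank at most $2s$, and
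\[
\E\|\X-\B\|\le Cs^{-1/2}\|\X-\X_r\|_F .
\]
\end{lemma}

\begin{proof}
Let $\M=(\I-\Q\Q^T)\X$. If $2s>\min(m,n)$, then $\M=\zero$ almost surely. Otherwise, \cite[Theorems 10.5 and 10.6]{HMT}, with target rank and oversampling both equal to $s$, give
\[
\E\|\M\|_F\le C\|\X-\X_s\|_F,\qquad
\E\|\M\|\le C\big(\|\X-\X_s\|+s^{-1/2}\|\X-\X_s\|_F\big).
\]
We have $\X-\B=\M-\Q(\A_1\Q)^\dagger\A_1\M$. Given $\A_2$, the matrices $\A_1\Q$ and $\A_1\M$ are independent. By \cite[Propositions 10.1 and 10.2]{HMT}, $\E\|(\A_1\Q)^\dagger\|\le e/\sqrt s$, and $\E\|\N\G\M\|\le\|\N\|\|\M\|_F+\|\N\|_F\|\M\|$ for fixed $\N,\M$ and standard Gaussian $\G$. Therefore $\E\|\X-\B\|\le C(\E\|\M\|+s^{-1/2}\E\|\M\|_F)$. It remains to note that $\|\X-\X_s\|^2\le2\|\X-\X_r\|_F^2/s$.
\end{proof}

\subsection{From linear optimization to spectral approximation}
The next lemma is the Frank--Wolfe method (see \cite{Jag}) applied to the distance from a spectral norm ball. The allowed oracle error is proportional to the nuclear norm of the query.

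\begin{lemma}\label{lem:fw}
Let $\|\B-\Y\|\le\delta$ and $\eta,K>0$. Suppose that an oracle, given $\bL\ne\zero$, returns $\W$ with
\begin{equation}\label{eq:oracle}
\|\W\|_F\le K,\qquad \langle\bL,\W\rangle\ge\langle\bL,\Y\rangle-\eta\|\bL\|_* .
\end{equation}
Then, with at most $\lceil16K^2/\eta^2\rceil$ calls and no other access to $\Y$, one can find a convex combination $\Z$ of $\zero$ and the answers such that $\|\B-\Z\|\le\delta+2\eta$. The rank of each query is at most the sum of the ranks of $\B$ and of the earlier answers.
\end{lemma}

\begin{proof}
Put $\tau=\delta+\eta$ and $\Z^{(0)}=\zero$. At step $j\ge0$, obtain $\bL_j$ from $\B-\Z^{(j)}$ by replacing each singular value $\lambda$ with $\max(\lambda-\tau,0)$. Then $\|\bL_j\|_F$ is the Frobenius distance from $\B-\Z^{(j)}$ to the ball $\{\|\M\|\le\tau\}$. If $\bL_j=\zero$, stop. Otherwise query $\bL_j$, receive $\W$, and set $\Z^{(j+1)}=\Z^{(j)}+\gamma(\W-\Z^{(j)})$ with $\gamma=2/(j+2)$.

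Since $\langle\bL_j,\B-\Z^{(j)}\rangle=\|\bL_j\|_F^2+\tau\|\bL_j\|_*$, condition \eqref{eq:oracle} gives
\[
\langle\bL_j,\W-\Z^{(j)}\rangle\ge\langle\bL_j,\B-\Z^{(j)}\rangle-\langle\bL_j,\B-\Y\rangle-\eta\|\bL_j\|_*\ge\|\bL_j\|_F^2 .
\]
Comparing the new residual with the same point of the ball, we get
\[
\|\bL_{j+1}\|_F^2\le\|\bL_j-\gamma(\W-\Z^{(j)})\|_F^2\le(1-\gamma)\|\bL_j\|_F^2+4\gamma^2K^2 .
\]
By induction, $\|\bL_j\|_F^2\le16K^2/(j+2)$ for $j\ge1$. Finally, $\|\B-\Z^{(j)}\|\le\tau+\|\bL_j\|_F$.
\end{proof}

\section{A method that solves the compressed factorization problem}\label{sec:learn}

\begin{theorem}[Spectral norm NMF]\label{thm:learn}
Let $r\ge1$, $0<\eps\le1/2$, and let $\B\in\R^{m\times n}$ be any matrix of rank at most $s$, given in factored form. A randomized algorithm finds, with probability at least $0.99$, matrices $\U,\V\ge0$ with $O(r/\eps^2)$ columns such that
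\[
\|\B-\U\V^T\|\le\opt_r(\B)+\eps\|\B\|\qquad\text{and}\qquad\|\U\V^T\|_*\le5r\|\B\| .
\]
It uses time $(m+n)s^{O(1)}(r/\eps)^{O(1/\eps^2)}$ and memory $(m+n)(sr/\eps)^{O(1)}$.
\end{theorem}

Taking $\B=\X$ and $s=\min(m,n)$ gives the result for uncompressed data. The proof has three parts: we lift the unknown optimal factorization to a symmetric matrix of bounded norm, construct an oracle that competes with this matrix, and sparsify the output of Lemma~\ref{lem:fw}.

\subsection{Balanced factors}

\begin{lemma}\label{lem:balance}
Let $\Y=\U\V^T$, where $\U,\V\ge0$ have $r$ columns and $\|\Y\|\le1$. Then there are $\w_1,\dots,\w_r\in\R_+^{m+n}$ such that $\G^*=\sum_l\w_l\w_l^T$ has upper right $m\times n$ block $\G^*_{12}=\Y$, and
\begin{equation}\label{eq:balanced}
\|\G^*\|\le4,\qquad\tr\G^*\le4r .
\end{equation}
\end{lemma}

\begin{proof}
Discard the zero terms of the factorization. Let $\M=\left(\begin{smallmatrix}\zero&\Y\\\Y^T&\zero\end{smallmatrix}\right)$ and $(\x,\y)=\sum_{j\ge0}(\M/2)^j\one$. The vectors $\x,\y$ are strictly positive, $\Y\y\le2\x$ and $\Y^T\x\le2\y$. Rescale corresponding columns of $\U$ and $\V$ by reciprocal positive numbers so that $\U^T\x=\V^T\y$. Then
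\[
\U\U^T\x=\Y\y\le2\x,\qquad\V\V^T\y=\Y^T\x\le2\y .
\]
By the Collatz--Wielandt bound for nonnegative matrices, $\|\U\|^2,\|\V\|^2\le2$. Let $\w_l$ be the $l$-th column of $\U$ stacked on that of $\V$. Then $\|\G^*\|=\|\U^T\U+\V^T\V\|\le4$, and $\G^*$ has rank at most $r$.
\end{proof}

The lemma also shows, by compactness, that the minimum in \eqref{eq:opt} is attained.

\subsection{Finding one component}

\begin{lemma}\label{lem:oracle}
Let $\G^*=\sum_l\w_l\w_l^T$ with $\w_l\in\R_+^{m+n}$ satisfy \eqref{eq:balanced}, and let $0<\eta\le1/5$, $0<\zeta\le1/2$. Given $r,\eta,\zeta$ and a symmetric matrix $\bS$ of rank $d$, but not $\G^*$, one can find $\w\ge0$ with $\|\w\|\le1$ such that, with probability at least $1-\zeta$,
\[
4r\,\w^T\bS\w\ge\langle\bS,\G^*\rangle-64\eta\|\bS\|_* .
\]
The time is $(m+n)d^{O(1)}(r/\eta)^{O(1/\eta^2)}\log(1/\zeta)$.
\end{lemma}

\begin{proof}
We may assume $\|\bS\|_*=1$. The eigendecomposition gives $\bS=\F^T\mathbf J\F$, where $\mathbf J$ is diagonal with entries $\pm1$ and $\|\F\|_F=1$. Write the $i$-th column of $\F$ as $\alpha_i\mathbf f_i$ with $\alpha_i\ge0$ and $\|\mathbf f_i\|=1$. Then $\|\al\|=1$, and $\|\F\w\|\le\al^T\w$ for all $\w\ge0$.

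\smallskip\noindent\textbf{Step 1: The algorithm.}
Let $t=\lceil2/\eta^2\rceil$. In one trial, draw $i_1,\dots,i_t$ independently from the distribution $\pi_i=\alpha_i^2$, draw $\hat h$ uniformly from $[0,1]$, and put
\[
\bar{\mathbf f}=\frac1t\sum_{j=1}^t\mathbf f_{i_j},\qquad\y=\hat h\,\bar{\mathbf f}.
\]
Minimize $\|\F\w-\y\|^2$ over $\{\w\ge0,\ \|\w\|\le1\}$ to additive accuracy $\eta^3/r$. This problem is convex and $\|\F\|\le1$, so $O(r/\eta^3)$ projected gradient steps suffice. After many independent trials, return the vector with the largest $\w^T\bS\w$ among the results and $\zero$.

\smallskip\noindent\textbf{Step 2: A good component exists.}
If $\langle\bS,\G^*\rangle\le64\eta$, the zero vector is a valid answer, so assume the opposite. The key estimate is
\begin{equation}\label{eq:key}
\sum_l(\al^T\w_l)^2=\al^T\G^*\al\le4 .
\end{equation}
Define $\psi(\w)=\w^T\bS\w-15\eta(\al^T\w)^2$. By \eqref{eq:key}, $\sum_l\psi(\w_l)\ge\langle\bS,\G^*\rangle-60\eta>0$. Since $\sum_l\|\w_l\|^2\le4r$, one of the unit vectors $\bar\w=\w_l/\|\w_l\|$ satisfies
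\begin{equation}\label{eq:good}
4r\,\psi(\bar\w)\ge\langle\bS,\G^*\rangle-60\eta>4\eta .
\end{equation}
Let $h=\al^T\bar\w\le1$. Then $h^2\ge\|\F\bar\w\|^2\ge\psi(\bar\w)>\eta/r$.

\smallskip\noindent\textbf{Step 3: A trial locates this component.}
Consider the probability distribution $p_i=\alpha_i\bar w_i/h$. Under $p$, the unit vector $\mathbf f_i$ has mean $\F\bar\w/h$. Hence, under $p^{\otimes t}$, we have $\E\|\bar{\mathbf f}-\F\bar\w/h\|^2\le1/t$, and the event $\mathcal E=\{\|\bar{\mathbf f}-\F\bar\w/h\|\le\eta\}$ has probability at least $1/2$. Also $\sum_{i:\alpha_i>0}p_i^2/\pi_i\le h^{-2}$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le p^{\otimes t}(\mathcal E)^2\le\pi^{\otimes t}(\mathcal E)\,h^{-2t}.
\]
Call a trial successful if $\mathcal E$ occurs and $(1-\eta)h\le\hat h\le h$. This has probability at least $\eta h^{2t+1}/4\ge(\eta/4)(\eta/r)^{t+1}$. So $\lceil(4/\eta)(r/\eta)^{t+1}\log(1/\zeta)\rceil$ trials contain a success with probability at least $1-\zeta$.

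\smallskip\noindent\textbf{Step 4: A successful trial gives a valid answer.}
In such a trial $\|\y-\F\bar\w\|\le2\eta h$. As $\bar\w$ is feasible and $\eta^3/r\le\eta^2h^2$, the computed $\w$ has $\|\F\w-\y\|\le3\eta h$. Thus $\|\F\w-\F\bar\w\|\le5\eta h$. Using $\|\F\bar\w\|\le h$, we obtain
\[
\w^T\bS\w\ge\bar\w^T\bS\bar\w-5\eta h(2h+5\eta h)\ge\psi(\bar\w).
\]
Now \eqref{eq:good} finishes the proof.
\end{proof}

\begin{remark}
Nonnegativity is what makes \eqref{eq:key} useful. For signed components the sampling error is governed by $\sum_l(\al^T|\w_l|)^2$, which can be of order $r$. The number of samples $t$, which is the exponent in the running time, would then grow with $r$.
\end{remark}

\subsection{The full algorithm}
We need the following result.

\begin{lemma}[Sparsification, {\cite[Section 4]{CNW}}]\label{lem:cnw}
For any matrix $\W$, $r\ge1$ and $0<\theta<1/2$, a deterministic polynomial-time algorithm finds a diagonal matrix $\D$ with $O(r/\theta^2)$ nonzero entries such that
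$\|\W\D^2\W^T-\W\W^T\|\le\theta(\|\W\|^2+\|\W\|_F^2/r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Scale so that $\|\B\|=1/2$ and put $\eta=\eps/260$. An optimal $\Y$ in \eqref{eq:opt} has $\|\B-\Y\|\le1/2$, hence $\|\Y\|\le1$. Let $\G^*$ be given by Lemma~\ref{lem:balance}. We run the following procedure for every $\delta\in\{\eta,2\eta,\dots\}\cap(0,1]$, discard the runs that violate \eqref{eq:G} below, and keep the output with the smallest error. It suffices to analyze the least such $\delta$ with $\delta\ge\opt_r(\B)$. It satisfies $\eta\le\delta\le\opt_r(\B)+\eta$.

For symmetric $\G$, define the block diagonal matrix $\mathcal T(\G)=\diag(\G_{12},\delta\G/4)$, and let $\tilde\B=\diag(\B,\zero)$. Then $\|\tilde\B-\mathcal T(\G^*)\|\le\delta$. If $\bL$ has diagonal blocks $\bL',\bL''$, then $\langle\bL,\mathcal T(\G)\rangle=\langle\bS,\G\rangle$, where $\bS$ is the symmetric part of
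$\left(\begin{smallmatrix}\zero&\bL'\\\zero&\zero\end{smallmatrix}\right)+\delta\bL''/4$. In particular, $\|\bS\|_*\le\|\bL\|_*$.

Let $\w$ be the answer of Lemma~\ref{lem:oracle} for this $\bS$. Then $\mathcal T(4r\w\w^T)$ satisfies \eqref{eq:oracle} for the reference matrix $\mathcal T(\G^*)$, with $K=5r$ and accuracy $64\eta$. Lemma~\ref{lem:fw} makes at most $T=O(r^2/\eta^2)$ calls, and we take $\zeta=1/(100T)$ in each. With probability at least $0.99$, we obtain $\G=\W\W^T$, where $\W\ge0$ has at most $T$ columns, $\tr\G\le4r$ and $\|\tilde\B-\mathcal T(\G)\|\le\delta+128\eta$. Since $\delta\ge\eta$, this implies
\begin{equation}\label{eq:G}
\|\B-\G_{12}\|\le\delta+128\eta,\qquad\|\G\|\le516 .
\end{equation}

Append to each column $\w$ of $\W$ the entry $\|\w\|/\sqrt r$. The resulting matrix $\tilde\W$ has $\|\tilde\W\|^2\le520$ and $\|\tilde\W\|_F^2\le8r$. Apply Lemma~\ref{lem:cnw} to $\tilde\W$ with $\theta=\eta/528$, and let $\W'$ consist of the nonzero columns of $\W|\D|$. Then $\W'\ge0$ has $O(r/\eps^2)$ columns and $\|\W'\W'^T-\G\|\le\eta$. The appended coordinate gives $\|\W'\|_F^2\le\tr\G+\eta r\le5r$.

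Let $\U$ be the first $m$ rows of $\W'$ and $\V$ the last $n$ rows. Then
\[
\|\B-\U\V^T\|\le\opt_r(\B)+130\eta=\opt_r(\B)+\eps\|\B\|,\qquad
\|\U\V^T\|_*\le\tfrac12\|\W'\|_F^2\le5r\|\B\| .
\]
All queries have rank $O(s+T)$. The sparsification can be run on the small matrix $(\tilde\W^T\tilde\W)^{1/2}$, whose columns are isometric to those of $\tilde\W$. This gives the stated time and memory.
\end{proof}

\begin{corollary}[One pass over the data]\label{cor:sketch}
Let $\X\in\R^{m\times n}$, $r\ge1$, $s\ge2r$ and $0<\eps\le1/2$. From the sketch of Lemma~\ref{lem:sketch}, within the time and memory of Theorem~\ref{thm:learn}, one can find $\U,\V\ge0$ with $O(r/\eps^2)$ columns that satisfy \textup{(I)} with probability at least $0.9$.
\end{corollary}

\begin{proof}
With probability at least $0.95$, the matrix $\B$ of Lemma~\ref{lem:sketch} has $\xi:=\|\X-\B\|\le Cs^{-1/2}\|\X-\X_r\|_F$. Theorem~\ref{thm:learn} gives
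$\|\X-\U\V^T\|\le\xi+\opt_r(\B)+\eps\|\B\|\le\opt_r(\X)+\eps\|\X\|+3\xi$.
\end{proof}

\begin{corollary}[Frobenius norm recovery]\label{cor:frob}
Suppose that $\Y\ne\zero$ has a nonnegative factorization with $r$ columns and $\|\B-\Y\|\le\gamma\|\Y\|$ with $\gamma\le1$. Let $\kappa=\sqrt r\,\|\Y\|/\|\Y\|_F$, which is at most the condition number of $\Y$ if $\Y$ has rank $r$. Then the factors from Theorem~\ref{thm:learn} satisfy
\[
\|\Y-\U\V^T\|_F^2\le22\kappa^2(\gamma+\eps)\|\Y\|_F^2 .
\]
\end{corollary}

\begin{proof}
As $\|\B\|\le2\|\Y\|$, we have $\|\Y-\U\V^T\|\le2(\gamma+\eps)\|\Y\|$ and $\|\Y-\U\V^T\|_*\le11r\|\Y\|$. Multiply these bounds.
\end{proof}

Note that the noise $\B-\Y$ may be much larger than $\Y$ in the Frobenius norm.

\section{Compression that preserves nonnegativity}\label{sec:nonneg}

For $R\ge1$, let $\mathcal X_R$ be the set of matrices $\X\ge0$, of any size, with $\|\X\|\le1$ and $\|\X\|_F^2\le R$. After scaling, it contains all nonnegative matrices of stable rank at most $R$. No good factorization of $\X$ is assumed to exist. The two parts of the next definition model the two nonnegativity requirements in \cite[Section 4]{CR}, on the data term and on the Gram matrix.

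\begin{definition}
A matrix $\Z$ is an \emph{$(\eps,\sigma)$-surrogate} of $\X$ if $\|\X-\Z\|\le\eps$ and $\Z+\bS\ge0$ for some \emph{shift} $\bS$ with $\|\bS\|_*\le\sigma$. A matrix $\A\in\R^{k\times m}$ is an \emph{$(\eps,\sigma)$-rangefinder} for $\X$ if $\|\A\|\le1$, $\|\X-\A^T\A\X\|\le\eps$ and $\A^T\A+\bS\ge0$ for some $\bS$ with $\|\bS\|_*\le\sigma$.
\end{definition}

The shift $\sigma_0\one\one^T$ of \cite{CR} has $\sigma=\sigma_0m$. Throughout this section, $0<\eps\le\eps_0$ for a sufficiently small absolute constant $\eps_0$, and
\[
0\le\sigma\le R,\qquad\Lambda:=\frac{R}{1+\sigma}\ge\frac12 .
\]

\begin{theorem}[Nonnegative surrogates]\label{thm:surrogate}\leavevmode
\begin{enumerate}
\item[(a)] Every $\X\in\mathcal X_R$ has an $(\eps,\sigma)$-surrogate of rank at most $k=(1+\sigma)^6(\Lambda/\eps)^{C/\sqrt\eps}$, with a shift of rank at most one. It can be computed with probability at least $0.9$, in time $(m+n)k^{O(1)}$, from the sketch of Lemma~\ref{lem:sketch} with $s=O(R/\eps^2)$.
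\item[(b)] If $\Lambda\ge\eps^{-2}$, then for some $\X\in\mathcal X_R$ every $(\eps,\sigma)$-surrogate has rank at least $\Lambda^{c/(\sqrt\eps\log(1/\eps))}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Nonnegative rangefinders]\label{thm:range}\leavevmode
\begin{enumerate}
\item[(a)] Every nonzero $\X\in\mathcal X_R$ has an $(\eps,0)$-rangefinder $\A$ with at most $(R/\eps)^{C/\eps^2}$ rows such that $\A\ge0$ and $\A\A^T=\I$. It can be computed with probability at least $0.8$ from $O(R^2/\eps^4)$ columns of $\X$, sampled in proportion to their squared norms and rescaled.
\item[(b)] If $\Lambda\ge\eps^{-2}$, then for some $\X\in\mathcal X_R$ every $(\eps,\sigma)$-rangefinder has at least $\Lambda^{c/\eps^2}$ rows.
\end{enumerate}
\end{theorem}

Setting $\sigma=0$ gives (II) and (III).

\begin{remark}[Use in NMF solvers]\label{rem:mu}
For $\sigma=0$ the surrogate $\Z$ is itself nonnegative. The original Lee--Seung updates \cite{LS} therefore apply to it unchanged, at cost $O((m+n)(k+r)r)$ per iteration. At every pair $(\U,\V)$, the $\U$-gradients of $\frac12\|\X-\U\V^T\|_F^2$ and $\frac12\|\Z-\U\V^T\|_F^2$ differ by $(\Z-\X)\V$, whose Frobenius norm is at most $\eps\|\V\|_F$. The same holds with the factors exchanged. Likewise, the matrix $\A$ of Theorem~\ref{thm:range}(a) can be used in the one-sided updates of \cite{CR} with no shift.
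\end{remark}

\subsection{Two-sided compression: constructing a surrogate}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}(a)]
Put $\eta=\eps/9$ and $\sigma'=\max(\sigma,\eta)$, so that $\eta(1+\sigma)/2\le\sigma'\le1+\sigma$. We construct an oracle for Lemma~\ref{lem:fw} with reference matrix $\X$. The oracle does not need access to $\X$.

Let $\|\bL\|_*=1$. Splitting the singular values evenly between the two factors of the SVD, we can write
\[
L_{ij}=\alpha_i\beta_j\ell_{ij},\qquad\ell_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle\in[-1,1],
\]
where $\al,\be\ge0$ and all of $\al,\be,\mathbf a_i,\mathbf b_j$ are unit vectors. Let $\mu$ be the probability distribution $\mu_{ij}=\alpha_i^2\beta_j^2$.

\smallskip\noindent\textbf{Step 1: A shifted square competes with $\X$.}
We have $\ell_{ij}\le\eta+1_{\{\ell_{ij}>\eta\}}$ and $\X\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:level}
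\langle\bL,\X\rangle\le\eta\,\al^T\X\be+\sqrt{R\,\mu(\ell>\eta)}\le2\eta+\frac R\eta\,\mu(\ell>\eta).
\end{equation}
Let $D$ be the least positive integer with $\sinh^2(D\sqrt\eta)\ge R/(\sigma'\eta^2)$. The right side is at most $2\Lambda/\eta^3$, so $D=O(\eps^{-1/2}\log(\Lambda/\eps))$. Put $P(x)=T_D(1+2x)$, where $T_D$ is the Chebyshev polynomial. Then $|P|\le1$ on $[-1,0]$, and $P$ increases from $1$ on $[0,1]$. Hence $x(P(x)^2-1)\ge0$ on $[-1,1]$. Moreover,
\[
P(\eta)^2-1=\sinh^2\big(2D\operatorname{arcsinh}\sqrt\eta\big)\ge\sinh^2(D\sqrt\eta)\ge R/(\sigma'\eta^2).
\]
So $\sigma'x(P(x)^2-1)\ge(R/\eta)1_{\{x>\eta\}}$ on $[-1,1]$, and \eqref{eq:level} yields
\begin{equation}\label{eq:ideal}
\sigma'\sum_{i,j}\mu_{ij}\ell_{ij}\big(P(\ell_{ij})^2-1\big)\ge\langle\bL,\X\rangle-2\eta .
\end{equation}

\smallskip\noindent\textbf{Step 2: Reducing the rank before squaring.}
All roots of $P$ are negative and $P(0)=1$, so $P(x)=\sum_{p\le D}c_px^p$ with $c_p\ge0$. Also $P(1)=T_D(3)\le6^D$. Draw $p$ with probability $c_p/P(1)$, draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_p$, and set
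\[
H_{ij}=P(1)\prod_{h=1}^p\langle\mathbf g_h,\mathbf a_i\rangle\langle\mathbf g_h,\mathbf b_j\rangle .
\]
The matrix $\bH$ has rank one and $\E H_{ij}=P(\ell_{ij})$. The eighth Gaussian moment is $105$, so $\E H_{ij}^4\le6^{4D}105^D\le\Gamma^4$ with $\Gamma=20^D$. Let $\bar\bH$ be the average of $N=\lceil(8\sigma'\Gamma^2/\eta)^2\rceil$ independent copies of $\bH$, and put
\[
\W=\sigma'(\al\be^T)\circ\bar\bH\circ\bar\bH-\sigma'\al\be^T .
\]
Then $\W\ge-\sigma'\al\be^T$, and $\W$ has rank at most $N^2+1$.

By the Cauchy--Schwarz inequality, $\E|\bar H_{ij}^2-P(\ell_{ij})^2|\le2\Gamma^2/\sqrt N$. So the expected absolute difference between $\langle\bL,\W\rangle$ and the left side of \eqref{eq:ideal} is at most $\eta/4$. Also $\E\|\W\|_F^2\le\sigma'^2(\Gamma^4+1)\le2\sigma'^2\Gamma^4$. By Markov's inequality, with probability at least $1/2$,
\[
\|\W\|_F\le K:=3\sigma'\Gamma^2\qquad\text{and}\qquad\langle\bL,\W\rangle\ge\langle\bL,\X\rangle-3\eta .
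\]
Repeat the construction, and among the outcomes with $\|\W\|_F\le K$ keep the one with the largest $\langle\bL,\W\rangle$. After $j$ repetitions the failure probability is at most $2^{-j}$.

\smallskip\noindent\textbf{Step 3: Assembling the surrogate.}
Lemma~\ref{lem:sketch} with $r=0$ and $s=O(R/\eta^2)$ gives $\|\X-\B\|\le\eta$ with probability at least $0.95$. Apply Lemma~\ref{lem:fw} with $\delta=\eta$ and accuracy $3\eta$, using enough repetitions for all $O(K^2/\eta^2)$ calls to succeed with probability $0.95$. We obtain $\Z=\sum_t\lambda_t\W_t$ with $\lambda_t\ge0$, $\sum_t\lambda_t\le1$ and $\|\X-\Z\|\le8\eta$.

Let $\bar\alpha_i=(\sum_t\lambda_t\alpha_{t,i}^2)^{1/2}$ and define $\bar\be$ in the same way. These vectors have norm at most $1$, and $\sum_t\lambda_t\al_t\be_t^T\le\bar\al\bar\be^T$ entrywise. Hence $\Z+\sigma'\bar\al\bar\be^T\ge0$. If $\sigma\ge\eta$, return $\Z$. Otherwise return the nonnegative matrix $\Z+\eta\bar\al\bar\be^T$, whose error is at most $9\eta=\eps$. The rank is $O(N^2K^2/\eta^2)=O((\sigma'\Gamma^2/\eta)^6)\le k$ for a suitable $C$. Every step acts on factored matrices of rank $k^{O(1)}$, which gives the time bound.
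\end{proof}

\subsection{One-sided compression: constructing a rangefinder}

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
\noindent\textbf{Step 1: Sampling columns.}
As in \cite{DKM}, draw $s=\lceil(20R/\eps^2)^2\rceil$ columns independently, with probabilities proportional to their squared norms, and rescale each to norm $\|\X\|_F/\sqrt s$. The resulting matrix $\C\ge0$ has $\E\,\C\C^T=\X\X^T$ and, by independence, $\E\|\C\C^T-\X\X^T\|_F^2\le R^2/s$. With probability at least $0.9$,
\begin{equation}\label{eq:cols}
\|\C\C^T-\X\X^T\|\le\eps^2/2 .
\end{equation}
Fix such a $\C$, and note that $\|\C\|^2\le2$. Put $\bv=\sum_{j\ge0}(\C^T\C/4)^j\one$ and $\w=\C\bv$. Then $\bv\ge\one$, $\C^T\w\le4\bv$ and $\|\w\|^2\le8s$. The rows of $\C$ with $w_i=0$ vanish, and we ignore them.

\smallskip\noindent\textbf{Step 2: Grouping rows.}
Let $t=\lceil320/\eps^2\rceil$ and $\tau=1/(t\sqrt s)$. Each of the at most $8s^2t^2$ rows with $w_i>\tau$ forms its own group. Every other row $i$ independently draws a label $(j_1,\dots,j_t)$, whose entries are independent and equal to $j$ with probability $C_{ij}v_j/w_i$. Rows with equal labels form a group. The rows of $\A$ are the normalized restrictions of $\w$ to the groups. Thus $\A\ge0$, $\A\A^T=\I$, and $\A$ has at most $s^t+8s^2t^2\le(R/\eps)^{C/\eps^2}$ rows.

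\smallskip\noindent\textbf{Step 3: The error.}
Form $\hat\C$ from $\C$ by replacing each labeled row $i$ with $(w_i/t)\sum_{h=1}^t\mathbf e_{j_h}^T/v_{j_h}$. On each group, every column of $\hat\C$ is proportional to $\w$. Therefore $\A^T\A\hat\C=\hat\C$.

Let $\mathbf d_i$ be the labeled rows of $\hat\C-\C$, written as columns. They are independent, have mean zero, and satisfy $\|\mathbf d_i\|\le2w_i\le2\tau$. A single sample $w_i\mathbf e_j/v_j$ has second moment matrix $\diag_j(w_iC_{ij}/v_j)$. Consequently, $\M=\sum_i\mathbf d_i\mathbf d_i^T$ obeys
\[
\E\M\preceq\frac1t\diag_j\Big(\frac{(\C^T\w)_j}{v_j}\Big)\preceq\frac4t\,\I,\qquad
\E\|\M-\E\M\|_F^2\le\sum_i\E\|\mathbf d_i\|^4\le16\tau^2\|\w\|^2\le\frac{128}{t^2}.
\]
So $\E\|\hat\C-\C\|^2=\E\|\M\|\le16/t\le\eps^2/20$, and $\|\hat\C-\C\|^2\le\eps^2/2$ with probability at least $0.9$. In that case \eqref{eq:cols} gives
\[
\|(\I-\A^T\A)\X\|^2\le\|(\I-\A^T\A)\C\|^2+\eps^2/2\le\|\C-\hat\C\|^2+\eps^2/2\le\eps^2 .\qedhere
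\]
\end{proof}

\subsection{Lower bounds}

Both examples are convolution matrices on a cube $\{\pm1\}^M$. Below, $\E$ denotes the uniform average over the cube. For $J\subseteq\{1,\dots,M\}$, let $z_J=\prod_{i\in J}z_i$ and $\hat g(J)=\E[g(z)z_J]$. The vectors $\boldsymbol\chi_J=(2^{-M/2}z_J)_z$ form an orthonormal basis.

If $f\ge0$ and $\E f=1$, the matrix $\F(x,y)=2^{-M}f(x\circ y)$ is nonnegative and $\F\boldsymbol\chi_J=\hat f(J)\boldsymbol\chi_J$. Hence $\|\F\|=1$ and $\|\F\|_F^2=\E f^2$. Conversely, any matrix $\N\ge0$ indexed by the cube defines a function $g(z)=\sum_x\N(x,x\circ z)\ge0$ with
\begin{equation}\label{eq:sym}
\hat g(J)=\boldsymbol\chi_J^T\N\boldsymbol\chi_J,\qquad\text{and therefore}\qquad\sum_J|\hat g(J)|\le\|\N\|_* .
\end{equation}
To handle shifts, we let $\X$ be block diagonal with $b$ copies of $\F$. Any $\bS$ with $\|\bS\|_*\le\sigma$ then has a diagonal block of nuclear norm at most $\sigma/b$.

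\begin{proof}[Proof of Theorem~\ref{thm:surrogate}(b)]
Let $d$ be the largest even integer not exceeding $1/(20\sqrt\eps)$, and let $q=\lfloor\log\Lambda/\log(1/\eps)\rfloor\ge2$. Split $M=qd$ coordinates into $q$ groups of size $d$. Let $y_a(z)\in\mathbb Z$ be half the sum of the coordinates in group $a$, and let $f$ be the density of the uniform distribution on $\{y_1=\dots=y_q=0\}$.

Since $2^{-d}\binom d{d/2}\ge1/(d+1)$, we have $\E f^2\le(d+1)^q\le\eps^{-q/2}\le\sqrt\Lambda$. Take $b=\max(1,\lceil\sigma/\eps\rceil)\le(1+\sigma)/\eps$. Then $b\sqrt\Lambda\le(1+\sigma)\Lambda=R$, so $\X\in\mathcal X_R$.

Let $\Z$ be an $(\eps,\sigma)$-surrogate of rank $k$ with shift $\bS$. Clearly $k\ge1$. Some diagonal block $\N\ge0$ of $\Z+\bS$ has $\|\F-\N\|\le2\eps$ and $\|\N\|_*\le(1+\eps)k+\eps\le2k$. By \eqref{eq:sym}, we obtain $g\ge0$ with
\[
|\hat g(J)-\hat f(J)|\le2\eps\ \text{ for all }J,\qquad\sum_J|\hat g(J)|\le2k,\qquad\E g\ge\tfrac12 .
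\]
Let $\nu$ be the law of $(y_1,\dots,y_q)$ when $z$ has density $g/\E g$. We estimate the collision probability $\sum_y\nu(y)^2$ from both sides.

\smallskip\noindent\textbf{Step 1: Accuracy makes $\nu$ concentrated.}
The absolute values of the Fourier coefficients of $y_a^2$ sum to $d^2/4$, and $\E[fy_a^2]=0$. So $\E[gy_a^2]\le\eps d^2/2$ and $\E_\nu y_a^2\le\eps d^2\le1/400$. By Gibbs' inequality, the entropy of $y_a$ under $\nu$ is at most
\[
5\,\E_\nu y_a^2+\log\sum_{j\in\mathbb Z}e^{-5j^2}\le0.0125+0.0135<\tfrac1{16}.
\]
By subadditivity, the entropy of $\nu$ is at most $q/16$. Jensen's inequality now gives $\sum_y\nu(y)^2\ge e^{-q/16}$.

\smallskip\noindent\textbf{Step 2: Low rank makes $\nu$ spread out.}
Let $\varphi(\theta)=\E_\nu e^{\mathrm i\langle\theta,y\rangle}$ for $\theta\in[0,2\pi)^q$. As a function of $z$,
\[
e^{\mathrm i\langle\theta,y(z)\rangle}=\prod_{a=1}^q\ \prod_{j\in\text{group }a}\big(\cos(\theta_a/2)+\mathrm iz_j\sin(\theta_a/2)\big).
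\]
Each of its Fourier coefficients has modulus at most $\prod_a\omega(\theta_a)^d$, where we write $\omega(\theta)=\max(|\cos(\theta/2)|,|\sin(\theta/2)|)$. Hence
\[
|\varphi(\theta)|\le\min\Big(1,\ 4k\prod_a\omega(\theta_a)^d\Big).
\]
For uniform $\theta$, the events $\omega(\theta_a)\le\cos(\pi/8)$ are independent and have probability $1/2$. By Hoeffding's inequality, at least $q/4$ of them occur, except with probability at most $e^{-q/8}$. Parseval's identity on the torus gives
\[
\sum_y\nu(y)^2=\E_\theta|\varphi(\theta)|^2\le e^{-q/8}+16k^2\cos(\pi/8)^{qd/2}\le e^{-q/8}+16k^2e^{-qd/26}.
\]

Since $e^{-q/16}-e^{-q/8}\ge e^{-q/16}/17$, the two steps imply $272k^2\ge e^{qd/26-q/16}$. For small $\eps_0$ the number $d$ is large, and we conclude that
\[
\log k\ge\frac{qd}{100}\ge\frac{c\log\Lambda}{\sqrt\eps\,\log(1/\eps)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
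Let $\rho=3\eps$, $M=\lfloor\log\Lambda/(2\rho^2)\rfloor$ and $f(z)=\prod_{i=1}^M(1+\rho z_i)$. Then $\E f^2=(1+\rho^2)^M\le\sqrt\Lambda$. Take $b=\max(1,\lceil6\sigma\rceil)\le6(1+\sigma)$. As $\Lambda\ge36$, we have $\X\in\mathcal X_R$.

Let $\A$ be an $(\eps,\sigma)$-rangefinder with $k$ rows and shift $\bS$. Choose a diagonal block $\bS'$ with $\|\bS'\|_*\le1/6$, and let $\G$ be the corresponding block of $\A^T\A$. Since $\X$ is block diagonal, $\|\F-\G\F\|\le\eps$. Each $\boldsymbol\chi_{\{i\}}$ is an eigenvector of $\F$ with eigenvalue $\rho$, so $\boldsymbol\chi_{\{i\}}^T\G\boldsymbol\chi_{\{i\}}\ge1-\eps/\rho=2/3$.

Apply \eqref{eq:sym} to $\N=\G+\bS'\ge0$. We get $g\ge0$ with $\E g\le7/6$, $\hat g(\{i\})\ge1/2$ for all $i$, and $\max g\le\sum_J|\hat g(J)|\le k+1$. For $\bar z=M^{-1}\sum_iz_i$, Hoeffding's inequality yields
\[
\tfrac12\le\E[g\bar z]\le\tfrac13\E g+(k+1)\Pr(\bar z>1/3)\le\tfrac7{18}+(k+1)e^{-M/18}.
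\]
Thus $k+1\ge e^{M/18}/9$, which gives $k\ge\Lambda^{c/\eps^2}$ for small $\eps_0$.
\end{proof}

\section{Conclusion and future directions}

For fixed accuracy, one oblivious sketch suffices to compute, in time polynomial in $r$ and the sketch size, $O(r)$ nonnegative components that compete with the best $r$ in the spectral norm, up to the additive terms in (I). Compression can also be kept nonnegative at a size polynomial in the stable rank. The degree is $\eps^{-1/2+o(1)}$ for the data term and $\Theta(\eps^{-2})$ for the Gram matrix. In the worst case, a small sketch therefore cannot avoid a large shift of the kind introduced in \cite{CR}.

These are worst-case results with large constants, and we make no claim about the practical speed of the algorithms. We do not know whether the factor $1/\eps^2$ in the number of components, or in the exponent of the running time, can be reduced. Theorem~\ref{thm:surrogate} leaves a gap of $\log(1/\eps)$ in the exponent. Finally, the bounded kernel representation behind both algorithms comes from the matrix SVD, and it would be interesting to find a substitute for nonnegative tensors.

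\end{document}
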